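# Une preuve courte de l'algorithme de Gasse et Aussem pour la factorisation d'une loi de probabilité

Claude

*Autonomous unpublished manuscript*

*(A short proof of the Gasse–Aussem factorization theorem)*

### Résumé

*Gasse et Aussem ont montré que $n(n-1)/2$ tests d'indépendance conditionnelle suffisent à construire un graphe dont les composantes connexes sont les facteurs disjoints irréductibles d'une loi quelconque sur $n$ variables. Nous en donnons une preuve plus simple. Si aucune arête ne relie $\mathbf{X}$ à son complémentaire $\mathbf{Y}$, la formule des probabilités composées donne $p(\mathbf{x}|\mathbf{y})\,p(\mathbf{y}|\mathbf{x})=p(\mathbf{x},\mathbf{y})$, d'où l'indépendance. L'unicité de la décomposition devient un corollaire.*

**Mots Clefs.** Indépendance conditionnelle, facteurs irréductibles, probabilités composées.

### Abstract

*Gasse and Aussem showed that $n(n-1)/2$ conditional independence tests suffice to build a graph whose connected components are the irreducible disjoint factors of an arbitrary distribution over $n$ variables. We give a simpler proof. When no edge joins a set $\mathbf{X}$ to its complement $\mathbf{Y}$, the chain rule gives $p(\mathbf{x}|\mathbf{y})\,p(\mathbf{y}|\mathbf{x})=p(\mathbf{x},\mathbf{y})$, and independence follows. The uniqueness of the decomposition, a prerequisite of the original proof, becomes a corollary.*

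**Keywords.** Conditional independence, irreducible factors, chain rule.

## 1 Introduction

A joint distribution is easier to estimate and to query when its variables fall into mutually independent blocks,

$$p(\mathbf{v})=\prod_{k=1}^{m}p(\mathbf{v}_{F_k}),$$

since each block can then be handled separately. The smallest such blocks are called *irreducible disjoint factors* (IDFs). The main theorem of Gasse and Aussem [4, Theorem 8], see also [5], states that a greedy procedure recovers them with one conditional independence test per pair of variables, whatever the distribution.

The only earlier proof of this theorem that we know of is theirs. It first shows, through closure properties of disjoint factors, that the IDFs partition the variables, and deduces that an edge never leaves an IDF. For the converse, one induction accumulates the tests made for a given variable. A second, backward induction then establishes a conditional independence between the tails of the two sides of a cut.

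We keep their two elementary observations about the tests and remove the rest. The closure properties are not needed, and the backward induction gives way to the identity

$$p(\mathbf{x}\mid\mathbf{y})\;p(\mathbf{y}\mid\mathbf{x})=p(\mathbf{x},\mathbf{y}),$$

which holds because the chain rule expands both sides into the same $n$ terms.

Section 2 fixes the notation. Section 3 states the independence criterion behind this identity, and Section 4 applies it to the procedure. Section 5 compares the argument with earlier work. The proofs are in the Appendix, and use no result from [4, 5].

## 2 Basic concepts

Let $\mathbf{V}=\{V_1,\dots,V_n\}$ be a set of random variables, numbered according to an arbitrary total order. Bold capitals stand for subsets of $\mathbf{V}$ and bold lower-case letters for their values. We write $\mathbf{V}_{<i}=\{V_1,\dots,V_{i-1}\}$.

The letter $p$ denotes a mass function, or a density with respect to a product measure, in which case equalities are meant almost everywhere. It is allowed to vanish. We take the same definition of conditional independence as [4].

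**Def. 1.** *For disjoint $\mathbf{A},\mathbf{B},\mathbf{Z}\subseteq\mathbf{V}$, we write $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{Z}$ when $p(\mathbf{a},\mathbf{b},\mathbf{z})\,p(\mathbf{z})=p(\mathbf{a},\mathbf{z})\,p(\mathbf{b},\mathbf{z})$.*

In particular, this gives $p(\mathbf{a}\mid\mathbf{b},\mathbf{z})=p(\mathbf{a}\mid\mathbf{z})$ wherever $p(\mathbf{b},\mathbf{z})>0$. Laws without a density fall outside Definition 1. The results hold for them too, as shown at the end of the Appendix.

### 2.1 Disjoint factors

**Def. 2.** *A set $\mathbf{X}\subseteq\mathbf{V}$ is a disjoint factor when $\mathbf{X}\perp\!\!\!\perp\mathbf{V}\setminus\mathbf{X}$. The IDFs are the inclusion-minimal non-empty disjoint factors.*

A *cut* is a pair $(\mathbf{X},\mathbf{Y})$ with $\mathbf{Y}=\mathbf{V}\setminus\mathbf{X}$. An edge *crosses* the cut if it has one end on each side.

### 2.2 Rules of conditional independence

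Conditional independence is symmetric in $\mathbf{A}$ and $\mathbf{B}$, and obeys the following standard rules in every distribution [3].

- *Decomposition:* $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\cup\mathbf{C}\mid\mathbf{Z}$ implies $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{Z}$.
- *Weak Union:* $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\cup\mathbf{C}\mid\mathbf{Z}$ implies $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{Z}\cup\mathbf{C}$.
- *Contraction:* $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{Z}$ and $\mathbf{A}\perp\!\!\!\perp\mathbf{C}\mid\mathbf{Z}\cup\mathbf{B}$ imply $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\cup\mathbf{C}\mid\mathbf{Z}$.

Two further rules hold only in some distributions, and play no part in the main theorem.

- *Intersection:* $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{Z}\cup\mathbf{C}$ and $\mathbf{A}\perp\!\!\!\perp\mathbf{C}\mid\mathbf{Z}\cup\mathbf{B}$ imply $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\cup\mathbf{C}\mid\mathbf{Z}$.
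- *Composition:* $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{Z}$ and $\mathbf{A}\perp\!\!\!\perp\mathbf{C}\mid\mathbf{Z}$ imply $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\cup\mathbf{C}\mid\mathbf{Z}$.

## 3 Problem analysis

It is easier to describe all the disjoint factors at once than to reason about irreducible ones. So we ask when the two sides of a cut are independent. It suffices that each variable, given its predecessors, carry no information about what remains of the opposite side.

**Lem. 1.** *Let $(\mathbf{X},\mathbf{Y})$ be a cut, and let $\mathbf{O}_i$ be the set of variables $V_j$, $j>i$, on the side opposite to $V_i$. If $V_i\perp\!\!\!\perp\mathbf{O}_i\mid\mathbf{V}_{<i}$ for every $i$, then $\mathbf{X}\perp\!\!\!\perp\mathbf{Y}$.*

The reason is visible in the product $p(\mathbf{v})=\prod_i p(v_i\mid\mathbf{v}_{<i})$. Under the hypothesis, the terms with $V_i\in\mathbf{X}$ multiply to $p(\mathbf{x}\mid\mathbf{y})$, and the others to $p(\mathbf{y}\mid\mathbf{x})$.

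## 4 Generic procedures

### 4.1 Without any assumption

We now state the main theorem. Its last clause is Theorem 8 of [4].

**Thm. 2.** *Let $p$ be any distribution, and let $\mathcal{G}$ be the undirected graph on $\mathbf{V}$ built as follows.*

1. *Start with no edges.*
2. *For each $i$, set $\mathbf{S}_i\leftarrow\emptyset$, then for each $j>i$, taken in any order:*
   - *if $V_i\perp\!\!\!\perp V_j\mid\mathbf{V}_{<i}\cup\mathbf{S}_i$, add $V_j$ to $\mathbf{S}_i$;*
   - *otherwise, join $V_i$ and $V_j$ by an edge.*

*Then the disjoint factors are exactly the unions of connected components of $\mathcal{G}$. Hence the IDFs are the components, and two variables share an IDF* iff *a path of $\mathcal{G}$ connects them.*

**Ex. 1.** *Let $V_1,V_2,V_3$ be independent fair bits and let $V_4=V_1\oplus V_3$. With $j$ taken in increasing order, the edges are $V_1V_4$ and $V_3V_4$, so the components are $\mathbf{X}=\{V_1,V_3,V_4\}$ and $\mathbf{Y}=\{V_2\}$. On the support of $p$, the four terms of the chain rule are $\frac12,\frac12,\frac12,1$. Those of $\mathbf{X}$ give $p(\mathbf{x}\mid\mathbf{y})=\frac14$, the remaining one is $p(\mathbf{y}\mid\mathbf{x})=\frac12$, and the product is $p(\mathbf{v})=\frac18$.*

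The structural results that precede the procedure in [4], namely its Theorems 1 and 3, can now be read off.

**Cor. 3.** *The IDFs partition $\mathbf{V}$, and disjoint factors are closed under union and intersection. The IDFs are also the components of the graph $\mathcal{G}'$ that joins $V_i$ and $V_j$ whenever they are dependent given some $\mathbf{Z}\subseteq\mathbf{V}\setminus\{V_i,V_j\}$.*

### 4.2 Under Intersection or Composition

For completeness we include the two special procedures of [4, Theorems 5 and 7]. Here the argument is that of [4], with the two cases treated together.

**Thm. 4.** *The IDFs are the components of each of the following graphs:*

*i) under Intersection, the graph joining $V_i$ and $V_j$ when they are dependent given $\mathbf{V}\setminus\{V_i,V_j\}$;*

*ii) under Composition, the graph joining $V_i$ and $V_j$ when they are marginally dependent.*

## 5 Discussion

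Two steps in our proof of Theorem 2 come from Gasse and Aussem [4]: Weak Union and Decomposition forbid an edge across an independent cut, and Contraction accumulates the accepted tests. What differs is the passage from these local facts to the factorization. It is now a single product, with no auxiliary statement about tails to formulate and propagate, and it needs no prior theory of IDFs. The original argument has the merit of applying to abstract semi-graphoids as well. Ours computes with probabilities, which is the setting in which the theorem is stated.

The idea behind Lemma 1 is familiar in the study of time series, and we claim only its use here. The hypothesis is a non-causality condition of Sims's type, imposed in both directions. Chamberlain [2] relates such conditions to Granger non-causality. Sorting the terms of the chain rule between two interleaved sequences also underlies the conservation law for directed information of Massey and Massey [8]. The variant for laws without a density is an instance of the classical orthogonality of martingale increments.

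Other approaches to the same partition exist. For finite-valued variables, the entropies $H(V_i\mid\mathbf{V}_{<i})$ form a greedy extreme point of the entropy polymatroid, and $\mathcal{G}$ plays a role similar to that of the partial order which Bixby, Cunningham and Topkis [1] attach to such a point. Ryabko [9] finds the $m$ blocks by recursive splitting, with $O(mn^2)$ queries about sets of variables. Marrelec and Giron [7] obtain them as the common refinement of all independent cuts. These works concern procedures other than that of Theorem 2.

## Références

[1] R. E. Bixby, W. H. Cunningham and D. M. Topkis. The Partial Order of a Polymatroid Extreme Point. *Mathematics of Operations Research* 10.3 (1985), p. 367–378.

[2] G. Chamberlain. The General Equivalence of Granger and Sims Causality. *Econometrica* 50.3 (1982), p. 569–582.

[3] A. P. Dawid. Conditional Independence in Statistical Theory. *Journal of the Royal Statistical Society, Series B* 41 (1979), p. 1–31.

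[4] M. Gasse and A. Aussem. Algorithmes de factorisation d'une loi de probabilité jointe en facteurs indépendants et minimaux. Theorem numbers refer to this version of [5].

[5] M. Gasse and A. Aussem. Identifying the irreducible disjoint factors of a multivariate probability distribution. *PGM*, PMLR 52 (2016), p. 183–194.

[6] O. Kallenberg. Foundations of Modern Probability. 2nd ed. Springer, 2002.

[7] G. Marrelec and A. Giron. Inferring the finest pattern of mutual independence from data. arXiv:2306.12984 (2023).

[8] J. L. Massey and P. C. Massey. Conservation of mutual and directed information. *ISIT*. 2005, p. 157–158.

[9] D. Ryabko. Independence clustering (without a matrix). arXiv:1703.06700 (2017).

## A Proofs

The first two proofs together form the complete proof of the main theorem.

*Proof of Lemma 1.* Consider a value $\mathbf{v}=(\mathbf{x},\mathbf{y})$ with $p(\mathbf{v})>0$. When $V_i\in\mathbf{X}$, the set $\mathbf{Y}$ together with the predecessors of $V_i$ in $\mathbf{X}$ is exactly $\mathbf{V}_{<i}\cup\mathbf{O}_i$. The chain rule and the hypothesis therefore give

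$$p(\mathbf{x}\mid\mathbf{y})=\prod_{V_i\in\mathbf{X}}p(v_i\mid\mathbf{v}_{<i},\mathbf{o}_i)=\prod_{V_i\in\mathbf{X}}p(v_i\mid\mathbf{v}_{<i}).$$

The same holds with $\mathbf{X}$ and $\mathbf{Y}$ exchanged. Multiplying the two equalities,

$$p(\mathbf{x}\mid\mathbf{y})\;p(\mathbf{y}\mid\mathbf{x})=\prod_{i=1}^{n}p(v_i\mid\mathbf{v}_{<i})=p(\mathbf{v}).$$

The left side is $p(\mathbf{v})^2/\big(p(\mathbf{x})p(\mathbf{y})\big)$, so $p(\mathbf{v})=p(\mathbf{x})p(\mathbf{y})$ wherever $p(\mathbf{v})>0$. Both sides of this equality have total mass one, so $p(\mathbf{x})p(\mathbf{y})$ vanishes where $p(\mathbf{v})$ does. Thus $\mathbf{X}\perp\!\!\!\perp\mathbf{Y}$. □

*Proof of Theorem 2.* Fix a cut $(\mathbf{X},\mathbf{Y})$. We show that $\mathbf{X}\perp\!\!\!\perp\mathbf{Y}$ iff no edge crosses it.

Suppose that $\mathbf{X}\perp\!\!\!\perp\mathbf{Y}$. For any $\mathbf{Z}\subseteq\mathbf{V}$, Weak Union on each side gives $\mathbf{X}\setminus\mathbf{Z}\perp\!\!\!\perp\mathbf{Y}\setminus\mathbf{Z}\mid\mathbf{Z}$. By Decomposition, every test between variables on opposite sides finds independence, so no edge crosses.

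Suppose that no edge crosses. The relation $V_i\perp\!\!\!\perp\mathbf{S}_i\mid\mathbf{V}_{<i}$ is true when $\mathbf{S}_i=\emptyset$, and each addition to $\mathbf{S}_i$ preserves it by Contraction. At the end, $\mathbf{S}_i$ contains every later variable not adjacent to $V_i$, so it contains $\mathbf{O}_i$. Decomposition gives $V_i\perp\!\!\!\perp\mathbf{O}_i\mid\mathbf{V}_{<i}$ for every $i$, and Lemma 1 gives $\mathbf{X}\perp\!\!\!\perp\mathbf{Y}$.

The disjoint factors are therefore the unions of components, and the minimal non-empty ones are the components themselves. □

*Proof of Corollary 3.* The components of $\mathcal{G}$ partition $\mathbf{V}$, and their unions are closed under union and intersection. The first implication in the proof of Theorem 2 allows any $\mathbf{Z}$, so no edge of $\mathcal{G}'$ leaves a component of $\mathcal{G}$. Since $\mathcal{G}'$ contains $\mathcal{G}$, the two graphs have the same components. □

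*Proof of Theorem 4.* As above, no edge crosses an independent cut. For the converse, let $\mathbf{A}*\mathbf{B}$ stand for $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{V}\setminus(\mathbf{A}\cup\mathbf{B})$ in case i), and for $\mathbf{A}\perp\!\!\!\perp\mathbf{B}$ in case ii). This relation is symmetric, and by the assumed rule, $\mathbf{A}*\mathbf{B}$ and $\mathbf{A}*\mathbf{C}$ imply $\mathbf{A}*(\mathbf{B}\cup\mathbf{C})$ for disjoint $\mathbf{A},\mathbf{B},\mathbf{C}$. If no edge crosses a cut $(\mathbf{X},\mathbf{Y})$ with non-empty sides, then $\{X\}*\{Y\}$ for all $X\in\mathbf{X}$ and $Y\in\mathbf{Y}$. Taking unions on the right and then on the left yields $\mathbf{X}*\mathbf{Y}$, which in both cases means $\mathbf{X}\perp\!\!\!\perp\mathbf{Y}$. The disjoint factors are again the unions of components. □

*Laws without a density.* For an arbitrary law, $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{Z}$ means that $E[g\mid\mathbf{A},\mathbf{Z}]=E[g\mid\mathbf{Z}]$ almost surely, for every bounded measurable function $g$ of $(\mathbf{B},\mathbf{Z})$. Symmetry, Decomposition, Weak Union and Contraction remain valid [6, Chapter 6]. Only the proof of Lemma 1 used a density, and the following argument can replace it.

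Let $f$ and $g$ be bounded measurable functions of $\mathbf{X}$ and of $\mathbf{Y}$ respectively. For $0\le i\le n$, put $f_i=E[f\mid V_1,\dots,V_i]$ and $g_i=E[g\mid V_1,\dots,V_i]$. If $V_i\in\mathbf{X}$, then $g$ is a function of $(\mathbf{O}_i,\mathbf{V}_{<i})$, so the hypothesis gives $g_i=g_{i-1}$. Conditioning on $\mathbf{V}_{<i}$, we get

$$E[f_ig_i]=E[f_ig_{i-1}]=E[f_{i-1}g_{i-1}].$$

If $V_i\in\mathbf{Y}$, the two outer terms are equal by symmetry. So $E[f_ig_i]$ does not depend on $i$. Its values at $i=n$ and $i=0$ give $E[fg]=E[f]\,E[g]$, that is, $\mathbf{X}\perp\!\!\!\perp\mathbf{Y}$. □
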